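# TRUNCATING THE BIAS ESTIMATE: MINIMAX ADAPTATION OF THE WEIGHTED FOCUSED INFORMATION CRITERION

Claude

*Autonomous unpublished manuscript*

The weighted focused information criterion (wFIC) replaces a negative estimate of squared bias by zero. With its canonical weights, this step is all that separates it from the AIC. We study the step in the Gaussian limit experiment, with a large number $q$ of optional parameters. For every design, every candidate list containing the wide model, and all weights of bounded condition number, the selected estimator attains the minimax rate of that design and list, up to a margin of order $\sqrt q$ in model variance and in loss. Among criteria that order models by residual sum of squares and size alone, this order of margin is the smallest possible. Additive penalties need a margin of order $q$. With canonical weights and $k$ nonzero coefficients, $\sqrt q\ll k\ll q$, the maximal risk is asymptotic to $4k\log(q/k)$ for orthogonal all-subsets search, and to $8k\log(q/k)$ for the worst design and list. Neither constant can be lowered by a criterion of this kind that adapts to all designs and lists with margin $o(k)$.

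## 1. INTRODUCTION

An information criterion must charge each model for the noise that it fits. The right charge depends on how many different models are competing. The AIC and the $C_p$ of Mallows (1973) charge enough for a nested sequence, but too little for a search through all subsets of many orthogonal covariates. The usual remedy is a heavier penalty, as in Foster and George (1994), Yang (1999), Birgé and Massart (2001, 2007), and Abramovich, Benjamini, Donoho, and Johnstone (2006).

The wFIC of Claeskens and Hjort (2008) has a different purpose. It extends the focused criterion of Claeskens and Hjort (2003) to weighted averages of risks, by adding a variance term to an estimate of squared bias. If that estimate is negative, it is set to zero. With the canonical weights, which they call GLM weights, the score of model $S$ in the limit experiment becomes

$$
\max\{\mathrm{RSS}_S-q+2|S|,\ |S|\}.\tag{1}
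$$

Here $\mathrm{RSS}_S$ is the standardized residual sum of squares in excess of that of the wide model. The first entry is the AIC up to a constant. The authors point out the difference and suggest it as a correction to the AIC. Truncated and untruncated focused criteria have since been compared in examples with few parameters (Cunen and Hjort, 2020).

The question of this paper is what the correction does when $q$ is large. It turns out to change the order of the risk. With orthogonal covariates, all subsets, and no signal, the AIC has risk $0.572\,q$, whereas (1) has risk asymptotic to $0.564\sqrt q$. More generally, the truncation supplies the right charge for the search, whatever the design, up to a constant factor and a margin of order $\sqrt q$. We also show that no criterion based on fit and size alone can do this with a margin of smaller order.

Two lines of earlier work are closest. Penalties and priors that count models give risk of order at most $k\log(eq/k)$ for $k$-sparse parameters on every design. This is optimal for the least favorable designs; see Rigollet and Tsybakov (2011) and Verzelen (2012), and Zhang, Liu, and Yang (2026) for a recent development under strong correlation. On other designs the minimax risk is only of order $k$. Our bound follows the minimax risk of the design at hand, and we prove that no additive penalty on model size can do so. Procedures built from the metric structure of the design, such as those of Birgé (2006), use information that (1) does not use.

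The second line is the discrepancy principle of Morozov (1966), which stops fitting when the residuals reach the noise level. Criterion (1) is related to it, to the informal rule of taking a small model with $C_p\le p$, and to the fence method of Jiang, Rao, Gu, and Nguyen (2008). Blanchard, Hoffmann, and Reiß (2018) analyzed residual stopping along one nested sequence and found a square-root barrier for sequential rules. Stankewitz (2024) treated a greedy path, with a remainder proportional to model size times the logarithm of the number of covariates. We treat arbitrary lists, obtain design-specific rates and exact constants, and prove lower bounds for criteria that examine every model.

Section 2 describes the criterion and works out the example above. Section 3 gives the risk bound for general designs and weights. Exact constants for sparse parameters are derived in Section 4. Section 5 proves that the order of the margin and the constants cannot be improved, and Section 6 contains concluding comments.

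## 2. THE wFIC IN THE LIMIT EXPERIMENT

### 2.1. The Criterion

We work in the limit experiment of Claeskens and Hjort (2008, Sects. 4 and 8), which is exact for normal linear regression with known variance and nonrandom weights. One observes $D\sim\mathrm N_q(\delta,K)$, with $K$ known and positive definite. Let $\pi_S$ extract the coordinates in $S\subset\{1,\dots,q\}$, and put

$$
K_S=(\pi_SK^{-1}\pi_S^\top)^{-1},\qquad G_S=\pi_S^\top K_S\pi_SK^{-1}.
$$

The weights are summarized in a matrix $A$, assumed here to be positive definite. Model $S$ has loss $(G_SD-\delta)^\top A(G_SD-\delta)$, apart from a contribution of the protected parameters that does not affect risk comparisons. Its wFIC score is

$$
F(S)=\max\bigl[\operatorname{Tr}\{A(I-G_S)(DD^\top-K)(I-G_S)^\top\},0\bigr]+\operatorname{Tr}(A\pi_S^\top K_S\pi_S).
$$

A *list* is any collection of subsets that contains the wide model $\{1,\dots,q\}$.

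It is convenient to standardize. Put $X=K^{-1/2}$, $\theta=X\delta$, and $Y=XD=\theta+Z$, so that $Z\sim\mathrm N_q(0,I)$. We call $X$ the *design*. Up to a rotation, every invertible matrix occurs as a design. Then $P_S=XG_SX^{-1}$ is the orthogonal projection onto the span $V_S$ of the columns $X_j$, $j\in S$.

Let $B=K^{1/2}AK^{1/2}$. Rescale $A$ so that the largest eigenvalue of $B$ is 1, and call the smallest one $1/\kappa$. Write $\langle u,w\rangle_B=u^\top Bw$, with norm $\|\cdot\|_B$, and define

$$
T=\operatorname{Tr}B\le q,\qquad v_S=\operatorname{Tr}(BP_S),\qquad b_S=\|(I-P_S)\theta\|_B .
$$

The score is now

$$
F(S)=\max(\hat I_S,0)+v_S,\qquad \hat I_S=\|(I-P_S)Y\|_B^2-(T-v_S).\tag{2}
$$

For a selected model $\hat S$ we write $\hat\theta=P_{\hat S}Y$, $L=\|\hat\theta-\theta\|_B^2$, and $R(\theta)=\mathrm EL$.

GLM weights correspond to $B=I$. Then (2) reduces to (1), with $\mathrm{RSS}_S=\|(I-P_S)Y\|^2$. Ties have positive probability in this case, and we break them by smaller RSS and then by smaller size. Weights whose ratios to the GLM weights lie in $[c_1,c_2]$, with $c_1>0$, have $\kappa\le c_2/c_1$.

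### 2.2. Three Standard Facts

We write "w.h.p." for "with probability tending to one," and $a\ll b$ for $a/b\to0$.

(a) Let $\Gamma$ be symmetric with eigenvalues in $[0,1]$. Each of the events
$$
Z^\top\Gamma Z-\operatorname{Tr}\Gamma>2\sqrt{x\operatorname{Tr}\Gamma^2}+2x,\qquad \operatorname{Tr}\Gamma-Z^\top\Gamma Z>2\sqrt{x\operatorname{Tr}\Gamma^2}
$$
has probability at most $e^{-x}$ (Laurent and Massart, 2000, Lem. 1).

(b) If $\varphi$ is $c$-Lipschitz, then $P\{\varphi(Z)>\mathrm E\varphi(Z)+c\sqrt{2x}\}\le e^{-x}$ (Boucheron, Lugosi, and Massart, 2013, Thm. 5.6).

(c) Let $1\ll k\ll m$, and fix $0<\varepsilon<1$. Among $m-k$ independent standard normal variables, w.h.p. more than $3k$ exceed $(1-\varepsilon)\sqrt{2\log(m/k)}$. This holds because the count is binomial and its mean divided by $k$ tends to infinity. In particular, the $k$ largest squares w.h.p. sum to at least $1.5\,k\log(m/k)$.

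### 2.3. An Example

Take $X=B=I$, all subsets, and $\theta=0$. The AIC keeps coordinate $j$ when $Z_j^2>2$, so its risk is $q\,\mathrm E\{Z_1^2\,1(Z_1^2>2)\}=0.572\,q$. For the wFIC we claim that

$$
R(0)\sim\sqrt{q/\pi}.\tag{3}
$$

Order the squares as $Z_{(1)}^2\ge Z_{(2)}^2\ge\cdots$, and put $\xi=\|Z\|^2-q$ and $\Sigma_j=\sum_{i\le j}(Z_{(i)}^2-1)$. The best score at size $j$ is $(\xi-\Sigma_j)_++j$. The selected size $d$ therefore satisfies $d\le\xi_+$. If $d\ge1$, then $\Sigma_{d-1}<\xi$, because otherwise size $d-1$ would have a lower score. Hence $L=\Sigma_d+d\le2\xi_++Z_{(1)}^2$, and $L/\sqrt q$ is bounded in mean square.

Fix $y>2$. W.h.p. at least $\xi_++1$ squares exceed $y$. On that event $\Sigma_{d+1}>\xi$, because otherwise size $d+1$ would have a lower score. Also $d\le1+\xi_+/(y-1)$. Thus $|\Sigma_d-\xi_+|\le Z_{(1)}^2$, and since $y$ is arbitrary, $L=\xi_++o_P(\sqrt q)$. The central limit theorem and uniform integrability give (3).

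**Remark 1.** Claeskens and Hjort (2008, Remark 2) truncate once, after averaging over the foci. This order is decisive. If each coordinate is a focus and each score is truncated separately, the sum is $\sum_{j\notin S}(Y_j^2-1)_++|S|$. Its minimizer over all subsets is the AIC choice.

## 3. THE wFIC FOR GENERAL DESIGNS AND WEIGHTS

Two quantities enter our bound. The first is the risk of the best fixed model on the list,

$$
r=r(\theta)=\min_S(b_S^2+v_S)\le T.
$$

The second measures the richness of the list. Let $\Theta(v)$ be the union of the listed spaces $V_S$ with $v_S\le v$, and put

$$
\mathcal R(v)=\inf_{\tilde\theta}\sup_{\theta\in\Theta(v)}\mathrm E\|\tilde\theta-\theta\|_B^2 .
$$

The infimum is over all estimators, which may depend on $v$, the design, and the list. Since $P_SY$ is minimax on $V_S$, we have $\mathcal R(v_S)\ge v_S$. In this section $C$ denotes an absolute constant that may change from line to line.

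### 3.1. Two Preparatory Results

The first result isolates the role of the truncation.

**LEMMA 1.** *For any selected model,*

$$
v_{\hat S}\le F(\hat S),\qquad
L\le2\langle Z,\hat\theta-\theta\rangle_B-2v_{\hat S}+F(\hat S)+T-\|Z\|_B^2.\tag{4}
$$

**Proof.** The first inequality is immediate from (2). For the second, use $F(\hat S)\ge\|Y-\hat\theta\|_B^2-T+2v_{\hat S}$ and expand $\|Y-\hat\theta\|_B^2=\|Z\|_B^2-2\langle Z,\hat\theta-\theta\rangle_B+L$. ∎

The untruncated score also satisfies the second inequality, but it can violate the first. The first confines the search to models of small variance, however much noise the larger models fit.

The next result says that the noise that can be fitted within $\Theta(v)$ is controlled by its minimax risk. The proof combines the classical local-entropy argument of Le Cam (1973) and Birgé (1983) with chaining.

**LEMMA 2.** *For $\theta_0\in\Theta(v)$, let*

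$$
M=\sup_{u\in\Theta(v)-\theta_0}\bigl\{2\langle Z,u\rangle_B-\tfrac14\|u\|_B^2\bigr\}.
$$

*For $x\ge1$, we have $M\le C\{\kappa\mathcal R(v)+x\}$ with probability at least $1-e^{-x}$.*

**Proof.** Distances are measured in $\|\cdot\|_B$. Consider sets of points of $\Theta(v)$ that lie in a closed ball of some radius $\rho$, centered in $\Theta(v)$, and have mutual distances greater than $\rho/2$. Let $e^H$ be the largest cardinality of such a set. It is finite by a volume comparison.

Suppose $H\ge3$. Since $\Theta(v)$ is a cone, an extremal set can be rescaled so that $\rho^2=H/(2\kappa)$. The Kullback–Leibler divergence from each point to the center is then at most $\kappa\rho^2/2=H/4$. By Fano's inequality, any rule for identifying the point has average error probability at least $1-(H/4+\log2)/H\ge1/2$. An estimator within $\rho/4$ of the point identifies it, so $\mathcal R(v)\ge\rho^2/32$. In all cases, therefore,

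$$
H\le\max\{3,\ 64\kappa\mathcal R(v)\}.\tag{5}
$$

A maximal separated set is a cover. Thus the part of $\Theta(v)$ in any such ball is covered by at most $e^H$ balls of half the radius, again centered in $\Theta(v)$. Start from the ball of radius $\rho$ about $\theta_0$ and iterate. Every point of $\Theta(v)$ in this ball is the limit of a chain of centers. At step $j$ there are at most $e^{jH}$ links, each of length at most $2^{1-j}\rho$.

Let $g(\rho)$ be the supremum of $\langle Z,u\rangle_B$ over $u\in\Theta(v)-\theta_0$ with $\|u\|_B\le\rho$. The standard deviation of $\langle Z,u\rangle_B$ is $\|Bu\|\le\|u\|_B$, so

$$
\mathrm Eg(\rho)\le\sum_{j\ge1}2^{1-j}\rho\sqrt{2jH}\le4\rho\sqrt H.
$$

Put $\rho_0=32(4\sqrt H+2\sqrt x)$ and $\rho_i=2^i\rho_0$. By fact (b), outside an event of probability at most $\sum_{i\ge0}\exp(-2\cdot4^ix)\le e^{-x}$,

$$
g(\rho_i)\le\rho_i\bigl(4\sqrt H+2^{i+1}\sqrt x\bigr)\le\rho_i^2/32\qquad\text{for all }i\ge0.
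$$

If $\rho_{i-1}<\|u\|_B\le\rho_i$, this gives $2\langle Z,u\rangle_B\le\rho_{i-1}^2/4\le\|u\|_B^2/4$. Hence $M\le2g(\rho_0)\le\rho_0^2/16$, and (5) completes the proof. ∎

### 3.2. The Risk Bound

**THEOREM 1.** *Fix any design, list, positive definite $A$, and $\theta$. For $x\ge1$ and $\eta\ge0$, put $s=5\sqrt{qx}+2x+\eta$. With probability at least $1-5e^{-x}$, every listed $\hat S$ with $F(\hat S)\le\min_SF(S)+\eta$ satisfies*

$$
L\le C\{\kappa\,\mathcal R(r+s)+r+s\}.\tag{6}
$$

*For an exact minimizer, the same bound holds for $R(\theta)$, with $\eta=0$ and $x=1+2\log q$.*

**Proof.** Let $S_0$ attain $r$, and write $P=P_{S_0}$, $b=b_{S_0}$, and $\theta_0=P\theta$. Then

$$
\hat I_{S_0}-b^2=2Z^\top\Gamma\theta+(Z^\top\Gamma Z-\operatorname{Tr}\Gamma),\qquad\Gamma=(I-P)B(I-P).
$$

The first term is centered normal with variance at most $4b^2\le4q$. By facts (a) and (b), with probability at least $1-2e^{-x}$ we have $F(S_0)\le r+5\sqrt{qx}+2x$. On this event $F(\hat S)\le r+s$. By Lemma 1, both $\hat\theta$ and $\theta_0$ then lie in $\Theta(r+s)$.

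Let $M$ be as in Lemma 2 with $v=r+s$. Each of the following holds with probability at least $1-e^{-x}$:

$$
T-\|Z\|_B^2\le s,\qquad 2\langle Z,\theta_0-\theta\rangle_B\le b^2+2x,\qquad M\le C\{\kappa\mathcal R(r+s)+x\}.
$$

On the intersection of these events,

$$
2\langle Z,\hat\theta-\theta_0\rangle_B\le M+\tfrac14\|\hat\theta-\theta_0\|_B^2\le M+\tfrac12L+\tfrac12b^2.
$$

Substitution in (4) gives $L/2\le M+3(r+s)$, which proves (6).

An exact minimizer has score at most $T$, the score of the wide model. Thus $\|Y-\hat\theta\|_B^2\le2T$, and always

$$
L\le4q+2\|Z\|^2.\tag{7}
$$

For $x=1+2\log q$, the exceptional event has probability at most $2/q^2$. By Cauchy–Schwarz it contributes at most $C$ to the risk. ∎

For $\theta\in\Theta(v)$ we have $r\le v$. If $v$ is the variance of a listed model, it follows that

$$
\sup_{\theta\in\Theta(v)}R(\theta)\le C\kappa\{\mathcal R(v+s)+s\},\qquad s=O\bigl(\sqrt{q\log(eq)}\bigr).
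$$

This holds for all such $v$ at once, although the criterion involves no count or other measure of the richness of the list.

**Remark 2.** Raising the truncation level removes the shift inside $\mathcal R$. Replace $\max(\hat I_S,0)$ by $\max(\hat I_S,\tau)$, with $\tau=2\sqrt{qx}+2x$ and $x=1+2\log q$. If $\theta\in V_{S_0}$, then $\hat I_{S_0}\le\tau$ with probability at least $1-e^{-x}$. On this event $v_{\hat S}\le v_{S_0}$ and $F(\hat S)\le v_{S_0}+\tau$. The preceding proof, applied to $\Theta(v_{S_0})$ and with $2\tau$ added in (7), gives

$$
\sup_{\theta\in\Theta(v)}R(\theta)\le C\bigl\{\kappa\mathcal R(v)+\sqrt{q\log(eq)}\bigr\}.
$$

**Remark 3.** Suppose the variance in the normal linear model is unknown and is estimated from the wide model on $\nu$ degrees of freedom. In units where $\sigma=1$, each score changes by at most $q|\hat\sigma^2-1|$. The selected model thus minimizes $F$ to within $2q|\hat\sigma^2-1|=O_P(q/\sqrt\nu)$. When $\nu\ge q$, the probability bound (6) continues to hold with a margin of order $\sqrt q$ at each fixed confidence level.

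## 4. EXACT RISK FOR SPARSE PARAMETERS

From now on we use GLM weights. Let $k=k_q$ satisfy $\sqrt q\ll k\ll q$, and put

$$
\Lambda=k\log(q/k),
$$

so that $k\ll\Lambda\ll q$. For $X=I$ and all subsets, the minimax risk $\mathcal R(k)$ is asymptotic to $2\Lambda$ (Donoho, Johnstone, Hoch, and Stern, 1992; Abramovich et al., 2006).

### 4.1. Two Difficult Configurations

Fix $0<\varepsilon<1/4$, and put

$$
t=(1-\varepsilon)\sqrt{2\log(q/k)},\qquad\mu=(1-2\varepsilon)\sqrt{2\log(q/k)}.
$$

In the first configuration the signals lie just below the largest noise coordinates. A rule that fits the data down to the noise level misses the signals and then takes in an equal amount of noise.

**LEMMA 3.** *Let $X=I$, with $\theta_j=\mu$ for $j\le k$ and $\theta_j=0$ otherwise. Suppose $\hat S$ has the smallest RSS among all subsets of its size, and $\mathrm{RSS}_{\hat S}\le q+o_P(\Lambda)$. Then*

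$$
L\ge4(1-2\varepsilon)^2\Lambda-o_P(\Lambda).
$$

**Proof.** The set $\hat S$ consists of the coordinates with the largest $|Y_j|$. If it contains one with $|Y_j|\le t$, then by fact (c) it w.h.p. contains $3k$ null coordinates above $t$. In that case $L\ge3kt^2\ge2k\mu^2$.

Otherwise every selected coordinate has $|Y_j|>t$. Since $t-\mu\to\infty$, Markov's inequality shows that only $o_P(k)$ signal coordinates satisfy this condition, and that their squares sum to $o_P(\Lambda)$. The omitted signals therefore contribute $k\mu^2-o_P(\Lambda)$ to $L$. Moreover, $\|Y\|^2=q+k\mu^2+o_P(\Lambda)$, so the assumption on the RSS gives

$$
\sum_{j\in\hat S}Y_j^2\ge k\mu^2-o_P(\Lambda).
$$

The selected null coordinates thus contribute at least another $k\mu^2-o_P(\Lambda)$. Finally, $2k\mu^2=4(1-2\varepsilon)^2\Lambda$. ∎

In the second configuration each irrelevant covariate is a proxy for the true signal. With $e_j$ the coordinate vectors, put

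$$
u=e_1+\cdots+e_k,\qquad k'=\lfloor(1-\varepsilon)k\rfloor,\qquad a=2(1-\varepsilon)k't,
$$

and define

$$
X_j=e_j\ \ (j\le k),\qquad X_j=u+e_j\ \ (j>k),\qquad\theta=au.\tag{8}
$$

This design is invertible, and $\theta\in V_{\{1,\dots,k\}}$.

**LEMMA 4.** *Under (8), every model of size at most $k'$ has loss at least*

$$
a^2/(k'+1)=\{8(1-\varepsilon)^5+o(1)\}\Lambda.
$$

*W.h.p. some model of size $k'$ has RSS at most $q-2k$.*

**Proof.** Let $w=\sum_{j\in S}c_jX_j$ with $|S|\le k'$, and put $c=\sum_{j\in S,\,j>k}c_j$. Some index $i\le k$ is missing from $S$, and coordinate $i$ of $w-\theta$ equals $c-a$. By Cauchy–Schwarz,

$$
\|w-\theta\|^2\ge(c-a)^2+c^2/k'\ge a^2/(k'+1).
$$

For the second claim, fact (c) gives w.h.p. a set $S$ of $k'$ indices $j>k$ with $Z_j>t$. The vector $w=(a/k')\sum_{j\in S}X_j$ equals $\theta+(a/k')\sum_{j\in S}e_j$. Hence

$$
\mathrm{RSS}_S\le\|Y-w\|^2\le\|Z\|^2-2at+a^2/k'=\|Z\|^2-2\varepsilon at.
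$$

The claim follows because $at$ is of order $\Lambda\gg k+\sqrt q$. ∎

### 4.2. The Constants

**THEOREM 2.** *Use GLM weights, and let $\sqrt q\ll k\ll q$. The quantity $\sup_{\theta\in\Theta(k)}R(\theta)$ behaves as follows.*

*(i) For $X=I$ and all subsets, it equals $\{4+o(1)\}\Lambda$.*

*(ii) Its supremum over all designs and lists equals $\{8+o(1)\}\Lambda$. The same is true of its supremum over designs when the list consists of all subsets.*

**Proof.** We start with the upper bounds. Let $\theta\in V_{S_0}$, with $S_0$ listed and $|S_0|\le k$. Put $\xi=\|(I-P_{S_0})Z\|^2-(q-|S_0|)$. Then

$$
F(\hat S)\le k+\xi_+,\qquad\mathrm E\xi_+\le\sqrt q.\tag{9}
$$

By Lemma 1, $|\hat S|\le m:=\min(q,\lfloor k+\xi_+\rfloor)$, and $\mathrm Em\sim k$.

Let $W_j$ be the maximum of $\|P_{S\cup S_0}Z\|$ over all subsets $S$ of size $j$. By fact (b) and $\binom qj\le(eq/j)^j$, there is a variable $U\ge0$ with $P(U>y)\le qe^{-y}$ such that

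$$
W_j\le\sqrt{j+k}+\sqrt{2j\log(eq/j)}+\sqrt{2U}\qquad\text{for }j=1,\dots,q.
$$

We have $\mathrm EU\le1+\log q$, and $j\log(eq/j)$ is concave in $j$. The Minkowski and Jensen inequalities give

$$
\mathrm EW_m^2\le\{2+o(1)\}\Lambda,
$$

uniformly in the design, the list, and $\theta$.

Write $R=R(\theta)$, which is finite by (7). Taking expectations in (4) yields

$$
R\le2\,\mathrm EZ^\top(\hat\theta-\theta)+O(k).
$$

Since $\hat\theta-\theta\in V_{\hat S\cup S_0}$, the inner product is at most $W_m\sqrt L$. Hence $R\le2(R\,\mathrm EW_m^2)^{1/2}+O(k)$, and so $R\le\{8+o(1)\}\Lambda$.

If $X=I$, then $(I-P_{\hat S})\theta$ lies in $V_{S_0}$ and has squared norm at most $L$. Therefore

$$
Z^\top(\hat\theta-\theta)=\|P_{\hat S}Z\|^2-Z^\top(I-P_{\hat S})\theta\le W_m^2+\|P_{S_0}Z\|\sqrt L.
$$

This gives $R\le2\mathrm EW_m^2+2\sqrt{kR}+O(k)$, and so $R\le\{4+o(1)\}\Lambda$.

For the lower bound in (i), (1) and (9) give $\mathrm{RSS}_{\hat S}\le q+O_P(k)$. Thus Lemma 3 applies. For (ii), use (8) with all subsets. The model found in Lemma 4 has a negative bias estimate, so its score is $k'$. Hence $|\hat S|\le k'$ w.h.p., and the loss bound of Lemma 4 applies. In both cases, let $\varepsilon\downarrow0$. ∎

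**Remark 4.** On short lists the leading constant is one. For a list of $N$ models, GLM weights, and any $\theta$,

$$
\sqrt{R(\theta)}\le\sqrt{r+2\sqrt q}+5\sqrt{1+\log(2N)}.\tag{10}
$$

To see this, use facts (a) and (b) to find $U\ge0$, with $\mathrm EU\le\bar u:=1+\log(2N)$, such that for all listed $S$,

$$
\|P_SZ\|^2-|S|\le2\sqrt{|S|U}+2U,\qquad -Z^\top(I-P_S)\theta\le b_S\sqrt{2U}.
$$

Let $S_0$ attain $r$, and put $f=\mathrm EF(S_0)$. The variance of $\hat I_{S_0}$ is at most $6q$, so $f\le r+2\sqrt q$. Since $|\hat S|\le F(S_0)$ and $b_{\hat S}^2\le L$, (4) and Cauchy–Schwarz give

$$
R\le(\sqrt f+2\sqrt{\bar u})^2+2\sqrt{2R\bar u},
$$

which implies (10). The wFIC is thus asymptotically as good as the best fixed model whenever $r\gg\sqrt q+\log N$.

## 5. COMPARING THE wFIC WITH OTHER CRITERIA

### 5.1. Criteria Based on Fit and Size

By a *criterion* we now mean, for each $q$, a total order $\prec$ on pairs $(y,d)\in\mathbb R\times\{0,\dots,q\}$ such that $(y,d)\prec(y',d)$ whenever $y<y'$. It selects the listed model whose pair $(\mathrm{RSS}_S,|S|)$ comes first. The selection is assumed measurable.

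Every score $f_q(y,d)$ that is nondecreasing in $y$ defines a criterion, with ties broken as in Section 2.1. This includes (1). A criterion is *additive* if its score is $y+\mathrm{pen}_q(d)$, for an arbitrary function $\mathrm{pen}_q$. Examples are the AIC, the BIC, the risk inflation criterion, and the penalties of Birgé and Massart with weights that depend only on model size.

A criterion is *adaptive with margin* $s=s_q\ge1$, on a given class of lists, if there is a constant $C$ such that

$$
P\bigl[L\le C\{\mathcal R(r+s)+r+s\}\bigr]\ge2/3\tag{11}
$$

for all large $q$, all designs, all lists in the class, and all $\theta$. Theorem 1 with $x=3$ shows that (1) is adaptive on all lists with margin $15\sqrt q$. A margin of order $q$ is of no value, since always choosing the wide model achieves it.

### 5.2. Designs with Few Distinct Models

We need designs in which many subsets span almost the same space. For $0\le m\le q$, let $X^{(m)}$ be block diagonal. Its first block is $I_m$. Its second block has columns

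$$
\bigl(1,\zeta j,(\zeta j)^2,\dots,(\zeta j)^{q-m-1}\bigr)^\top,\qquad j=1,\dots,q-m,
$$

where $\zeta>0$.

Take any $d$ columns of the second block. Their first $d$ rows form an invertible Vandermonde matrix. Multiplying on the right by its inverse gives $I_d$ in the first $d$ rows and $O(\zeta)$ below. As $\zeta\to0$, the projection onto their span therefore tends to the projection $Q_d$ onto the first $d$ coordinates of the block. Fix $\zeta$ so small that all these projections are within $q^{-2}$ of their limits in operator norm.

Let the list consist of all subsets. Least squares over $\Theta(v)$ has loss at most $4\max_{|S|\le2v}\|P_SZ\|^2$. In the first block we use $Z_j^2\le y+(Z_j^2-y)_+$, and in the second we use the approximation by $Q_d$. For every $y\ge0$ this gives

$$
\mathcal R(v)\le4\{2vy+m\,\mathrm E(Z_1^2-y)_++2v+1\}.\tag{12}
$$

Thus $\mathcal R(v)=o(m)$ when $1\le v\ll m$. For $X^{(0)}$ we get $\mathcal R(v)\le8v+4$, with no logarithmic factor although all $2^q$ subsets are listed.

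Now take the design $X^{(0)}$ and $\theta=\sqrt\lambda\,e_h$, with $\lambda\le q$. Then $r\le h+1$, so for $s\le h$ the loss bound in (11) is $O(h)$. W.h.p., simultaneously for all $S$, the quantities $\|P_SY\|^2$ and $\|P_SZ\|^2$ are within 1 of $\|Q_{|S|}Y\|^2$ and $\|Q_{|S|}Z\|^2$. Since $L=b_{\hat S}^2+\|P_{\hat S}Z\|^2$, we have w.h.p.

$$
L\ge\|Q_{|\hat S|}Z\|^2-1,\qquad\text{and}\qquad L\ge\lambda-1\ \text{ if }|\hat S|<h.\tag{13}
$$

### 5.3. Optimality of the Truncated Score

**THEOREM 3.** *Use GLM weights, and consider criteria as defined in Section 5.1.*

*(i) If a criterion is adaptive on the list of all subsets with margin $s$, then $\liminf s/\sqrt q>0$. If it is also additive, then $\liminf s/q>0$.*

*(ii) Let $\sqrt q\ll k\ll q$. If a criterion is adaptive on the list of all subsets with margin $o(k)$, then its maximal risk over $\Theta(k)$, for $X=I$ and all subsets, is at least $\{4-o(1)\}\Lambda$.*

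*(iii) If it is adaptive on all lists with margin $o(k)$, for $k$ as in (ii), then the supremum over designs and lists of its maximal risk over $\Theta(k)$ is at least $\{8-o(1)\}\Lambda$.*

**Proof of (i).** Suppose the claim fails, and pass to a subsequence. In the general case choose an integer $m$ with $s\ll m\ll\sqrt q$. In the additive case take $m=q$, so that again $s\ll m$. We show that a criterion that resists noise in $X^{(m)}$ must overlook a signal in $X^{(0)}$.

Use $X^{(m)}$ and $\theta=0$, so that $r=0$. By (11) and (12), there is a deterministic $\ell$, with $s\le\ell\ll m$, such that $L\le\ell$ with probability at least $2/3$. Choose an integer $h$ with $\ell\ll h\ll m$, and put $\Delta=h\log(m/h)$. Then $h\ll\Delta\ll m$.

Define

$$
\mathcal Y=\{y:\text{ for some }d,\ (y,d)\prec(y-1.4\Delta,j)\text{ for all }j\ge h\},
\qquad
\mathcal Y^*=\bigcup_{y\in\mathcal Y}[y-0.2\Delta,\,y].
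$$

The set $\mathcal Y^*$ is measurable, being a union of nondegenerate intervals.

The selected model has RSS equal to $y=\|Z\|^2-L$. By fact (c), w.h.p. the best model of each size $j\ge h$ has RSS at most $\|Z\|^2-1.5\Delta$. When $L\le\ell$, this is at most $y-1.4\Delta$. The selected model then has size below $h$ and precedes all these models, so $y\in\mathcal Y$. Consequently

$$
P(\|Z\|^2-\ell\in\mathcal Y^*)\ge2/3-o(1).\tag{14}
$$

Now use $X^{(0)}$ and $\theta=\sqrt{\Delta/2}\,e_h$. We claim that

$$
P(\|Y\|^2\in\mathcal Y^*)\ge2/3-o(1).\tag{15}
$$

In the additive case, $\mathcal Y$ is translation invariant and, by (14), nonempty. It is therefore all of $\mathbb R$. In the general case, both $\|Y\|^2$ and $\|Z\|^2-\ell$ are sums of a $\chi^2_{q-1}$ variable and an independent term of size $o_P(\sqrt q)$. The standardized chi-squared density converges in $L^1$ to the normal density. The two laws are therefore at total variation distance $o(1)$, and (14) implies (15). A similar comparison of chi-squared laws underlies the sequential lower bound of Blanchard et al. (2018).

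On the event in (15), choose $y\in\mathcal Y$ with $\|Y\|^2\le y\le\|Y\|^2+0.2\Delta$, and a corresponding size $d$. Every model of size $d$ has RSS at most $y$. Put $d_1=\lfloor\Delta/2\rfloor$. Since $\|Q_{d_1}Y\|^2=\Delta+o_P(\Delta)$, w.h.p. every model with size in $[h,d_1]$ has RSS at least

$$
\|Y\|^2-1.1\Delta\ge y-1.3\Delta.
$$

By the definition of $\mathcal Y$, none of these models is selected. Thus $|\hat S|<h$ or $|\hat S|>d_1$, and in either case (13) gives $L\ge\Delta/4$ w.h.p.

So $L\ge\Delta/4$ with probability at least $2/3-o(1)$. But (11) requires $L=O(h)$ with probability at least $2/3$. This contradicts $\Delta\gg h$.

**Proof of (ii).** Choose $\lambda$ with $k\ll\lambda\ll\Lambda$, and use $X^{(0)}$ with $\theta=\sqrt\lambda\,e_k$. For some constant $c\ge1$, we have $L\le ck$ with probability at least $2/3$. Outside an event of vanishing probability, (13) then implies $k\le|\hat S|\le\lceil2ck\rceil$, and hence

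$$
\mathrm{RSS}_{\hat S}\ge\|(I-Q_{\lceil2ck\rceil})Z\|^2-1\ge q-3ck.
$$

Also, w.h.p. all models have RSS at most $\|Y\|^2\le q+2\lambda$. For large $q$ these events have a common outcome. It provides a deterministic size $d_*\ge k$ such that

$$
(q-3ck,\,d_*)\prec(q+2\lambda,\,d)\qquad\text{for all }d<k.\tag{16}
$$

Turn to the configuration of Lemma 3. By fact (c), w.h.p. the best model of each size at least $k$ has RSS at most

$$
\|Y\|^2-kt^2=q-k(t^2-\mu^2)+o_P(\Lambda)\le q-3ck.
$$

If $|\hat S|\ge k$, its RSS is therefore at most $q$. If $|\hat S|<k$, then (16) forces its RSS to be below $q+2\lambda$. Since $\lambda\ll\Lambda$, Lemma 3 applies. Let $\varepsilon\downarrow0$.

**Proof of (iii).** First take $X=I$ and $\theta=0$. Let the list consist of $S_1=\{1,\dots,k'\}$, all sets of size $k$, and the wide model. Here $r=k'$ and $r+s<k$ for large $q$, so $\mathcal R(r+s)=k'$. Thus $L=O(k)$ with probability at least $2/3$.

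W.h.p. the wide model and the best-fitting model of size $k$ both have loss at least $1.5\Lambda$. Hence $S_1$ is selected with probability at least $2/3-o(1)$. W.h.p. its RSS is at least $q-2k$, while the best RSS at size $k$ is at most $q-\Lambda$. For large $q$ it follows that

$$
(q-2k,\,k')\prec(q-\Lambda,\,k).\tag{17}
$$

Now use (8), with the list consisting of $\{1,\dots,k\}$, all sets of size $k'$, and the wide model. The true model has a $\chi^2_{q-k}$ residual sum of squares, which w.h.p. exceeds $q-\Lambda$. By Lemma 4 and (17), it is w.h.p. not selected. The wide model has loss $\|Z\|^2$, which is of larger order than $\Lambda$. Every remaining model has loss at least $\{8(1-\varepsilon)^5+o(1)\}\Lambda$. Let $\varepsilon\downarrow0$. ∎

## 6. CONCLUDING COMMENTS

The truncation in the wFIC was introduced to keep an estimate of a nonnegative quantity from being negative. With GLM weights it also produces a criterion that adapts to every design and list, with the smallest order of margin available from fit and size alone. For $\sqrt q\ll k\ll q$, its orthogonal maximal risk is twice the minimax value. Theorem 3 shows that this factor of two must be paid by every such criterion that adapts to all designs with margin $o(k)$.

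These are statements about maximal risk and adaptation. They do not say that the wFIC improves on the AIC at every parameter value. The lower bounds do not apply to procedures that inspect the design itself.

All results are proved in the Gaussian experiment. Transferring them to generalized linear models with $q$ growing alongside the sample size would require a separate approximation argument. Theorem 1 also deteriorates with $\kappa$ and does not cover singular weight matrices, such as that of a single focus. It remains to determine which ill-conditioned weights preserve adaptation.
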